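# An Exact Capturability Criterion and Finite-Time Capture in Prospect Theoretic Pursuit-Evasion Games with Proportional Control Capabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies capture in the pursuit-evasion (PE) differential game of Wang, Yang and Wang, whose players judge an uncertain cost by Cumulative Prospect Theory (CPT). Controllers may be nonlinear and discontinuous on a null set. They must be in equilibrium from every state, with payoffs that are locally Lipschitz and continuous at capture. Firstly, a one-parameter family of linear matrix inequalities is shown to be necessary for capture when the pursuer is stronger than, weaker than, or as strong as the evader. When the two control capability matrices are proportional, it is also sufficient for a subgame-perfect equilibrium among finite-energy trajectories, in every dimension and for all CPT parameters. Secondly, in the proportional case the same criterion decides whether a time-consistent equilibrium exists for players who keep re-evaluating the remaining prospect, provided their marginal risk terms never coincide. Finally, if each player is loss averse with equal gain and loss exponents below one, every time-consistent equilibrium captures in finite time, with an explicit power law.

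## I. Introduction

In a linear-quadratic PE differential game with rational players, capture is decided by comparing the control capabilities of the two sides [2]. Wang, Yang and Wang [1] asked what replaces this rule when an uncertain state weight is perceived through CPT [3]. They reduced each perceived index to the rational index plus a nonlinear function of its standard deviation. They then gave sufficient conditions for capture and for a Nash equilibrium in linear controllers.

Those conditions cannot show that capture fails. In two of their three scenarios, they also assume a continuous branch of Riccati solutions with a crossing property. Moreover, the gains are tuned to one initial state, and the Nash inequalities are verified only from that state.

There are two natural ways to require equilibrium throughout the pursuit. Players who evaluate the prospect of the whole game should be in subgame-perfect equilibrium. Players who evaluate only the remaining prospect have changing preferences, and should be in time-consistent equilibrium in the sense of [4]–[6]. The latter notion has been applied to a single investor with probability weighting [7].

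Both requirements lead to first-order systems of Hamilton–Jacobi equations. The existence results of [8], [9] for Nash systems concern one state variable, and in higher dimension such systems are generically ill posed [10]. The parabolic methods used for time-inconsistent games [11] need noise in the dynamics. So does the closest decoupling result, the Cole–Hopf transformation of Tomar and Tanaka [12] for a different class of games.

The question addressed here is: *exactly which irrational perceptions allow capture in equilibrium, and how does capture then occur?* The contributions are the following.

1. One explicit criterion is necessary for both kinds of equilibrium in all three scenarios of [1]. For proportional control capabilities, it is necessary and sufficient for a subgame-perfect equilibrium, boundary cases included. If in addition the marginal risk terms never coincide, it is necessary and sufficient for a time-consistent one (Theorem 1).

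2. For loss-averse players with equal gain and loss exponents below one, every time-consistent equilibrium captures in finite time (Theorem 2). Linear controllers with constant gains cannot do this. For such players, an arbitrarily strong pursuer can fail, while a weaker pursuer can succeed locally but never globally (Corollary 1).

3. With proportional capabilities, the Nash system splits into two single-agent equations, and their nonsmooth solutions give exact equilibria. This also yields feedback Nash equilibria for finite-horizon nonlinear PE games with smooth bounded data and proportional, unequal capabilities, in any dimension (Theorem 3).

Section II describes the model and Section III states the results. Section IV proves them, using propositions established in the appendices. Examples and a conclusion follow in Sections V and VI.

*Notations:* Matrix inequalities refer to quadratic forms, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

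## II. Model of Irrational Perceptions over Time

### A. CPT-Based PE Differential Game

The relative position $x\in\mathbb R^n$ obeys $\dot x=B_1u-B_2v$, with $B_1,B_2$ invertible. The game stops at the first time $T\le\infty$ at which $x=0$. For positive definite $Q_r,\Sigma_q,R,\Pi$, let

$$J_r=\int_0^T(x^\top Q_rx+u^\top Ru-v^\top\Pi v)\,dt,\qquad \sigma=\int_0^Tx^\top\Sigma_qx\,dt .$$

The realized index is $J_r+\eta\sigma$, where $\eta\sim\mathcal N(0,1)$ is not observed during play. By [1, Proposition 2], the pursuer minimizes $J_1$ and the evader maximizes $J_2$, where

$$J_i=J_r+\phi_i(\sigma),\qquad \phi_i(\sigma)=(-1)^i\big(\chi_i^+\sigma^{\alpha_i}-\epsilon_i\chi_i^-\sigma^{\beta_i}\big).\tag{1}$$

Here $\alpha_i,\beta_i,\gamma_i\in(0,1]$ and $\epsilon_i\ge1$. With the probability weight $w_i(p)=\exp\{-(-\log p)^{\gamma_i}\}$,

$$\chi_i^+=\int_0^\infty w_i\big(\Pr\{\eta>h^{1/\alpha_i}\}\big)\,dh,$$

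and $\chi_i^-$ is the same integral with $\beta_i$ in place of $\alpha_i$. The *marginal risk terms* and the perceived weights are

$$\Psi_i=\phi_i',\qquad \mathcal Q_i(\sigma)=Q_r+\Psi_i(\sigma)\Sigma_q .$$

Put $\delta=\phi_1-\phi_2$ and $\theta=\min\{\alpha_1,\alpha_2,\beta_1,\beta_2\}$.

The control capabilities are $S_1=B_1R^{-1}B_1^\top$ and $S_2=B_2\Pi^{-1}B_2^\top$. Let $r_1,\dots,r_n>0$ be the square roots of the eigenvalues of $S_2^{-1}S_1$. To each scenario of [1] attach a number $r$.

- **Scenario 1.** $S_1>S_2$, and $r=\max_j r_j$.
- **Scenario 2.** $S_1<S_2$, and $r=\min_j r_j$.
- **Scenario 3.** $S_1=S_2$, and $r=1$.

The capabilities are *proportional* if $S_1=r^2S_2$. This holds in every example of [1], and it places no restriction on $Q_r$ or $\Sigma_q$.

A singular value decomposition of $\Pi^{1/2}B_2^{-1}B_1R^{-1/2}$ gives linear coordinates in which

$$\dot x=Du-v,\qquad D=\operatorname{diag}(r_j),\qquad R=\Pi=I.$$

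These coordinates are used from now on, with $q(x)=x^\top Q_rx$, $s(x)=x^\top\Sigma_qx$ and $L=q(x)+|u|^2-|v|^2$.

The following assumption is imposed only where stated. The estimates $\alpha=\beta=0.88$ and $\epsilon=2.25$ of [3] satisfy it.

**Assumption 1.** $\alpha_i=\beta_i<1$ and $\epsilon_i>1$ for $i=1,2$. Then $\phi_1=k_1\sigma^{\beta_1}$ and $\phi_2=-k_2\sigma^{\beta_2}$, with $k_i=(\epsilon_i-1)\chi_i^+>0$.

### B. Two Notions of CPT-Nash Equilibrium

A *controller* is a locally bounded Borel function of the state that is continuous almost everywhere. As in [9], trajectories are Carathéodory solutions. A *play* is a maximal trajectory on which both players follow their controllers. A trajectory is *admissible* if $x,u,v\in L^2(0,T)$ and $x(t)\to0$ as $t\to T$. Both definitions below require plays to be admissible, so both include capture.

Players who evaluate the whole game use the extended state $(x,y)$ of [1], where $\dot y=s(x)$. Their continuation indices are $J_i=\int_0^TL\,dt+\phi_i(y(T))$. For $y(0)=0$ these are the indices (1).

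**Definition 1 (Subgame-perfect equilibrium).** Controllers $u^*,v^*$ on $\{x\ne0,\ y\ge0\}$ form a subgame-perfect equilibrium if there are functions $V_1,V_2$ such that:

1. A play starts from every state. Every play from $(x,y)$ is admissible and has $J_i=V_i(x,y)$.
2. For $y>0$, $V_i$ is locally Lipschitz, and $V_i(x,y)\to\phi_i(y)$ as $x\to0$.
3. Every admissible trajectory from $(x,y)$ has $J_1\ge V_1(x,y)$ if the evader follows $v^*$, and $J_2\le V_2(x,y)$ if the pursuer follows $u^*$.

Players who evaluate only the remaining prospect use the state $x$ and take their own later behavior as given.

**Definition 2 (Time-consistent equilibrium).** Let $\Omega$ be an open neighborhood of $0$. Controllers $u^*,v^*$ on $\Omega\setminus\{0\}$ form a time-consistent equilibrium if there are functions $V,Y$ such that:

1. A play starts from every state. Every play from $x$ is admissible and has $J_r=V(x)$ and $\sigma=Y(x)$.
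2. $V$ and $Y$ are locally Lipschitz on $\Omega\setminus\{0\}$ and tend to zero at the origin.
3. Along every trajectory with bounded controls, the quantities
$$J_i^h=\int_0^hL\,dt+V(x(h))+\phi_i\Big(\int_0^hs\,dt+Y(x(h))\Big)$$
satisfy $\liminf_{h\downarrow0}(J_1^h-J_1^0)/h\ge0$ if the evader follows $v^*$, and $\limsup_{h\downarrow0}(J_2^h-J_2^0)/h\le0$ if the pursuer follows $u^*$.

Such an equilibrium is called *local*, and it is *global* if $\Omega=\mathbb R^n$.

**Remark 1.** Definition 1 compares admissible trajectories only, as [1] does. The rational game already needs this: for $n=1$ and $1<r^2<2$, the choice $u=0$ gives $J_r=-\infty$ against the evader's Riccati controller. Deviations in which the evader escapes are treated in Remark 2.

## III. Exact Capturability and Nash Equilibrium

### A. Main Results

For $\sigma>0$, let $(\mathrm C_\sigma)$ denote the condition

$$\begin{aligned}
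-r\mathcal Q_1(\sigma)\le\mathcal Q_2(\sigma)\le r\mathcal Q_1(\sigma)&\qquad\text{in Scenario 1},\\
\mathcal Q_2(\sigma)\le r\mathcal Q_1(\sigma)\le-\mathcal Q_2(\sigma)&\qquad\text{in Scenario 2},\\
\mathcal Q_1(\sigma)=-\mathcal Q_2(\sigma)\ge0&\qquad\text{in Scenario 3}.
\end{aligned}$$

It does not depend on the choice of coordinates.

**Theorem 1 (Exact capturability).** Consider any dimension, any CPT parameters, and any of Scenarios 1–3.

(a) If a subgame-perfect equilibrium or a global time-consistent equilibrium exists, then $(\mathrm C_\sigma)$ holds for all $\sigma>0$. If a local time-consistent equilibrium exists, then $(\mathrm C_\sigma)$ holds for all small $\sigma$.

(b) For proportional capabilities, a subgame-perfect equilibrium exists if and only if $(\mathrm C_\sigma)$ holds for all $\sigma>0$. It can be chosen so that, along every play, $|x(t)|$ is nonincreasing and $T=\infty$.

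(c) For proportional capabilities and $\phi_1\not\equiv\phi_2$, a local time-consistent equilibrium exists if and only if $(\mathrm C_\sigma)$ holds for all small $\sigma$. If moreover $\Psi_1-\Psi_2$ has no zero on $(0,\infty)$, a global one exists if and only if $(\mathrm C_\sigma)$ holds for all $\sigma>0$.

The equilibrium in (b) is explicit. Set

$$c=r^2-1,\qquad \Phi_\pm=(r\pm1)(r\phi_1\mp\phi_2),\qquad U_\pm=(r\pm1)(rV_1\mp V_2),\tag{2}$$

and let $\psi_0$ be the least number for which $M_0=cQ_r+\psi_0\Sigma_q\ge0$. Then

$$U_\pm(x,y)=\inf_{\sigma>0}\ \sup_{\psi\ge\psi_0}\Big\{x^\top(cQ_r+\psi\Sigma_q)^{1/2}x-\psi\sigma+\Phi_\pm(y+\sigma)\Big\}.\tag{3}$$

For $r=1$ this is supplemented by $V_1+V_2=\phi_1(y)+\phi_2(y)$. Where the gradients exist, $u^*=-\frac r2\nabla_xV_1$ and $v^*=-\frac12\nabla_xV_2$.

**Theorem 2 (Finite-time capture).** Let Assumption 1 hold in one of Scenarios 1–3, with capabilities not necessarily proportional. Then every play of every local or global time-consistent equilibrium has $T<\infty$, and

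$$|x(t)|\asymp(T-t)^{\frac{1+\theta}{2(1-\theta)}}\qquad\text{as }t\to T.$$

The construction also applies when the players perceive arbitrary, unrelated state costs.

**Theorem 3 (Nonlinear dynamics).** Let $r>0$, $r\ne1$ and $T<\infty$. Let $f,G,\ell_i,g_i$ be $C^2$ and bounded together with their first two derivatives. Consider

$$\dot x=f(x)+G(x)(ru-v),\qquad J_i=\int_t^T\big(\ell_i(x)+|u|^2-|v|^2\big)d\tau+g_i(x(T)).$$

There are controllers $u^*(t,x)$, $v^*(t,x)$ for which a play on $[t,T]$ starts from every $(t,x)\in[0,T)\times\mathbb R^n$. Every play minimizes $J_1$ against $v^*$ and maximizes $J_2$ against $u^*$, among trajectories with square-integrable controls.

Theorems 1 and 2 are proved in Section IV, and Theorem 3 in Appendix E.

### B. Analysis of the Criterion

Under Assumption 1, $\Psi_1>0>\Psi_2$. For proportional capabilities, the two notions of equilibrium therefore exist globally for exactly the same parameters. These parameters can be listed.

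**Corollary 1.** Under Assumption 1, $(\mathrm C_\sigma)$ holds precisely in the following cases.

| | For all small $\sigma$ | For all $\sigma>0$ |
|---|---|---|
| Scenario 1 | $\beta_1<\beta_2$; or $\beta_1=\beta_2$ and $rk_1\ge k_2$ | $\beta_1<\beta_2$ and (4); or $\beta_1=\beta_2$ and $rk_1\ge k_2$ |
| Scenario 2 | $\beta_1>\beta_2$; or $\beta_1=\beta_2$ and $rk_1<k_2$ | never |
| Scenario 3 | never | never |

Here $\lambda=\lambda_{\min}(\Sigma_q^{-1}Q_r)$, $\mu=(1-\beta_2)/(1-\beta_1)$, and

$$k_2\beta_2\le\Big(\frac{rk_1\beta_1}{\mu}\Big)^{\mu}\Big(\frac{(r+1)\lambda}{1-\mu}\Big)^{1-\mu}.\tag{4}$$

*Proof:* Define

$$\mathcal G_\pm(\sigma)=(r\pm1)\big(r\mathcal Q_1(\sigma)\mp\mathcal Q_2(\sigma)\big)=cQ_r+\Phi_\pm'(\sigma)\Sigma_q .$$

For $r\ne1$, $(\mathrm C_\sigma)$ says that $\mathcal G_\pm(\sigma)\ge0$. Since $\Phi_+-\Phi_-=2r\delta$ and $\delta'>0$, only $\mathcal G_-\ge0$ matters. Now

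$$r\mathcal Q_1+\mathcal Q_2=(r+1)Q_r+\big(rk_1\beta_1\sigma^{\beta_1-1}-k_2\beta_2\sigma^{\beta_2-1}\big)\Sigma_q .$$

This matrix is analytic in $\sigma$ and positive definite for large $\sigma$, which gives the entries "never". The leading power as $\sigma\to0$ gives the rest of the first column. The case $\beta_1=\beta_2$ of the second column is immediate.

For $\beta_1<\beta_2$, put $t=\sigma^{\beta_1-1}$. The requirement becomes $k_2\beta_2\le t^{-\mu}\big((r+1)\lambda+rk_1\beta_1t\big)$ for all $t>0$. Minimizing over $t$ gives (4). ∎

Under Assumption 1, the table has three consequences.

- If $\beta_2<\beta_1$, no advantage of the pursuer, however large, supports either kind of equilibrium.
- A weaker pursuer never captures from all states. Yet for identical players with proportional, unequal capabilities, even the weaker pursuer has a local time-consistent equilibrium with finite-time capture.
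- The probability sensitivities $\gamma_i$ act only through $k_i$. They move the thresholds but not the exponent in Theorem 2.

These statements concern equilibria valid from every state of their domain. They do not exclude controllers that satisfy the Nash inequalities from a single initial state, which is the notion used in [1].

## IV. Ancillary Results and Proofs of the Main Results

### A. Necessity and the Capture Rate

Let $\mathcal C\subset\mathbb R^2$ be the closed convex cone given by $|l_2|\le rl_1$, by $r|l_1|\le-l_2$, or by $l_1=-l_2\ge0$, in Scenarios 1, 2 and 3 respectively. Condition $(\mathrm C_\sigma)$ means that $(x^\top\mathcal Q_1(\sigma)x,\,x^\top\mathcal Q_2(\sigma)x)\in\mathcal C$ for every $x$.

**Proposition 1.** For a subgame-perfect equilibrium, put $\ell_i=q+s\,\partial_yV_i$. For a time-consistent one, put $\ell_i=q+s\,\Psi_i(Y)$ and $V_i=V+\phi_i(Y)$. At almost every state,

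$$(\ell_1,\ell_2)\in\mathcal C,\qquad|\nabla_x(V_1-V_2)|^2\le C(|\ell_1|+|\ell_2|).\tag{5}$$

In the time-consistent case, every play also satisfies $|\dot x|^2\le C(|\ell_1|+|\ell_2|)$ at almost every time.

*Proof:* See Appendix A. ∎

Define the nonincreasing function $N(\sigma)=1+\sigma^{(\theta-1)/2}$ and its primitive $\Lambda(\sigma)=\int_0^\sigma N$. By (1), $\|\mathcal Q_i(\sigma)\|\le CN(\sigma)^2$. Put $\nu=(3\theta-1)/(1+\theta)$, so that $\nu>-1$.

*Proof of Theorem 1(a):* Take a subgame-perfect equilibrium and $0<y<y'$. Averaging (5) over $[y,y']$ gives

$$\Big(q(x)+s(x)\frac{V_i(x,y')-V_i(x,y)}{y'-y}\Big)_{i=1,2}\in\mathcal C$$

for almost every $x$, and by continuity for all $x\ne0$. Replace $x$ by $tx$, divide by $t^2$, and let $t\to0$ and then $y'\to y$. The result is $(\mathrm C_y)$.

For a time-consistent equilibrium, (5) and continuity give $\big(x^\top\mathcal Q_i(Y(x))x\big)_i\in\mathcal C$ for all $x\ne0$ in $\Omega$. Since $Y>0$ off the origin, $Y$ has a positive minimum $\bar\sigma$ on a small sphere. Every ray from the origin therefore meets every level in $(0,\bar\sigma]$, which proves the local statement.

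Along a play, $\dot Y=-s(x)$, and Proposition 1 gives

$$-\tfrac{d}{dt}|x|^2\le CN(Y)|x|^2\le-C\tfrac d{dt}\Lambda(Y).$$

Integrating up to $T$,

$$|x|^2\le C\Lambda(Y(x)).\tag{6}$$

If $\Omega=\mathbb R^n$, every ray thus meets every positive level of $Y$. Hence $(\mathrm C_\sigma)$ holds for all $\sigma$. ∎

*Proof of Theorem 2:* Near the origin, (6) gives $Y\ge|x|^{4/(1+\theta)}/C$, and hence $N(Y)|x|\le C|x|^\nu$. Since $V_1-V_2=\delta(Y)$, inequality (5) yields $|\nabla\delta(Y)|\le C|x|^\nu$ almost everywhere near the origin. Integration along rays gives

$$\delta(Y)\le C|x|^{1+\nu}=C|x|^{4\theta/(1+\theta)}.$$

Under Assumption 1, $\delta(Y)\ge Y^\theta/C$. Therefore $Y\asymp|x|^{4/(1+\theta)}$ near the origin.

Near the end of a play it follows that $-\dot Y=s(x)\asymp Y^{(1+\theta)/2}$, that is, $-\frac d{dt}Y^{(1-\theta)/2}\asymp1$. So $T<\infty$ and $Y\asymp(T-t)^{2/(1-\theta)}$, which gives the stated rate. ∎

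### B. Splitting the Game into Two Single-Agent Equations

The following facts from [14, Chapters 2–3] are used. A locally semiconcave function $U$ is locally Lipschitz. Its superdifferential $D^+U(z)$ is nonempty, compact and convex, has closed graph, and equals $\{\nabla U(z)\}$ where $U$ is differentiable. On each small ball there is a modulus $\omega$ with

$$U(z')-U(z)\le p\cdot(z'-z)+|z'-z|\,\omega(|z'-z|)\quad\text{for all }p\in D^+U(z).\tag{7}$$

**Proposition 2.** Consider $\dot z=f(z)+G(z)(ru-v)$ on an open set $\mathcal O$, with $f,G,\ell_1,\ell_2$ continuous. Suppose that $U_\pm=(r\pm1)(rV_1\mp V_2)$ are locally semiconcave and satisfy

$$\tfrac14|G^\top\nabla U_\pm|^2-f\cdot\nabla U_\pm=(r\pm1)(r\ell_1\mp\ell_2)\quad\text{a.e.}\tag{8}$$

If $r=1$, suppose also that $V_1+V_2$ is $C^1$ and that $\ell_1+\ell_2+f\cdot\nabla(V_1+V_2)=0$.

Then at each $z$ one can choose a limit $(p_1,p_2)$ of gradients $(\nabla V_1,\nabla V_2)(z_k)$, with $z_k\to z$, so that $u^*=-\frac r2G^\top p_1$ and $v^*=-\frac12G^\top p_2$ are controllers with the following properties.

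(i) A play starts from every point. A play contained in a compact subset of $\mathcal O$ lasts forever.

(ii) Along every trajectory, at almost every time, $\dot V_i=p_i\cdot\dot z$ and

$$\begin{aligned}
\dot V_1+\ell_1+|u|^2-|v|^2&=|u-u^*|^2&&\text{if }v=v^*,\\
\dot V_2+\ell_2+|u|^2-|v|^2&=-|v-v^*|^2&&\text{if }u=u^*.
\end{aligned}\tag{9}$$

*Proof:* See Appendix B. ∎

Each equation in (8) is the Bellman equation of a single agent with dynamics $\dot z=f+G\xi$ and control cost $|\xi|^2$. At differentiability points, the equilibrium velocity is $f-\frac14GG^\top(\nabla U_++\nabla U_-)$. This is the average of the two agents' optimal velocities.

### C. The Subgame-Perfect Equilibrium

Assume proportional capabilities and $(\mathrm C_\sigma)$ for all $\sigma$. Put $\Theta_\pm(\sigma)=\Phi_\pm(\sigma)-\psi_0\sigma$, extended by zero to $\sigma<0$. Since $\mathcal G_\pm\ge0$, both functions are nondecreasing. Each is a linear combination of powers with exponents in $(0,1]$, so it either vanishes identically or tends to infinity.

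They cannot both vanish. Otherwise $\delta\equiv0$, and $\mathcal Q_1=\mathcal Q_2$ would be a constant singular matrix: it equals $M_0/c$ if $r\ne1$, and zero if $r=1$. But $\Psi_1$ can be constant only if $\alpha_1=\beta_1$, and then $\Psi_1\ge0$ and $\mathcal Q_1>0$.

Define

$$W_\pm(x,y)=\inf_{\substack{\zeta\in H^1(0,\infty)\\ \zeta(0)=x}}\Big\{\int_0^\infty\big(|\dot\zeta|^2+\zeta^\top M_0\zeta\big)dt+\Theta_\pm\Big(y+\int_0^\infty s(\zeta)\,dt\Big)\Big\}.\tag{10}$$

**Proposition 3.** The functions $W_\pm$ are locally semiconcave on an open set $\mathcal O$ with $\{x\ne0,y\ge0\}\subset\mathcal O\subset\{x\ne0\}$, and

$$\Theta_\pm(y)\le W_\pm(x,y)\le C|x|^2+\Theta_\pm(y+C|x|^2).\tag{11}$$

At differentiability points,

$$\tfrac14|\nabla_xW_\pm|^2=x^\top M_0x+s\,\partial_yW_\pm,\qquad x\cdot\nabla_xW_\pm\ge0,\tag{12}$$

and $|\nabla_xW_\pm|\le C(y_0)|x|$ whenever $y>y_0>0$. For $y\ge0$, the functions $U_\pm=\psi_0y+W_\pm$ are given by (3).

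*Proof:* See Appendix C. ∎

*Proof of Theorem 1(b):* Necessity is part (a). For sufficiency, define $V_1,V_2$ from $U_\pm=\psi_0y+W_\pm$ through (2). If $r=1$, then $U_-=0$ and $(\mathrm C_\sigma)$ makes $\phi_1+\phi_2$ linear. In that case let $V_1+V_2$ be this linear function of $y$.

By (12), Proposition 2 applies with $z=(x,y)$, $f=(0,s(x))$, $G=[I\ \ 0]^\top$ and $\ell_1=\ell_2=q$. By (11),

$$V_i(x,y')\to\phi_i(y)\quad\text{as }(x,y')\to(0,y),\ y>0.\tag{13}$$

Consider a play. The inequality in (12) passes to limits of gradients, so $|x(t)|$ is nonincreasing. After any positive time, $y$ is bounded away from zero, and Proposition 3 gives $|u^*|+|v^*|\le C|x|$. Hence the play never reaches $x=0$ and is defined for all $t\ge0$.

Next, $y$ stays bounded. There are two cases.

- Suppose $\delta\not\equiv0$. By (9), $2r(V_1-V_2)=W_+-W_-$ is constant along the play. By (11), it equals $2r\delta(y)+O(1)$ for $y\ge1$. Since $|\delta(y)|\to\infty$ as $y\to\infty$, $y$ is bounded.
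- Suppose $\delta\equiv0$. Then $W_+=W_-=W$, and $\Theta_+=\Theta_-$ tends to infinity. Let $(\pi_x,\pi_y)$ be the selected limit of gradients of $W$. Then $\dot x=-\frac12\pi_x$, and (12) gives $\dot W=-\frac14|\pi_x|^2-x^\top M_0x\le0$. By (11), $y$ is bounded.

Thus $x\in L^2$. It follows that $u,v\in L^2$ and $x(t)\to0$, so every play is admissible.

Finally, integrate (9) along any admissible trajectory and use (13). Against $v^*$ this gives $J_1=V_1(z(0))+\int|u-u^*|^2$. Against $u^*$ it gives $J_2=V_2(z(0))-\int|v-v^*|^2$. All parts of Definition 1 follow. ∎

**Remark 2 (Escape does not pay).** Suppose also that all four exponents are below one. Then, against $u^*$, every $v\in L^2_{\rm loc}[0,\infty)$ gives

$$\limsup_{t\to T}\Big\{\int_0^tL\,d\tau+\phi_2(y(t))\Big\}\le V_2(z(0)).$$

To see this, note that $\mathcal Q_i(\sigma)\to Q_r$ as $\sigma\to\infty$, which forces $r>1$. Put $I(t)=\int_0^t|v-v^*|^2$ and $e(t)=V_2(z(t))-\phi_2(y(t))$. By (9), the expression in braces is $V_2(z(0))-I(t)-e(t)$.

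- If $y$ and $I$ are bounded, the trajectory is admissible.
- If $y$ is bounded and $I\to\infty$, then $|x(t)|^2\le C+C\sqrt{I(t)}$ and eventually $e\ge-C|x|^2$. The expression tends to $-\infty$.
- If $y\to\infty$, use $\Phi_\pm'(\sigma)\to0$. By (10), for small $\varepsilon$ and large $y$, both $U_\pm-\Phi_\pm(y)$ lie between $x^\top(cQ_r-\varepsilon\Sigma_q)^{1/2}x$ and $x^\top(cQ_r+\varepsilon\Sigma_q)^{1/2}x$. Hence $2e=\frac{U_--\Phi_-}{r-1}-\frac{U_+-\Phi_+}{r+1}\ge0$ eventually.

### D. The Time-Consistent Equilibrium

Here the two equations (8) remain coupled through the unknown function $Y$.

**Proposition 4.** Suppose that $\delta'$ has no zero and that $\mathcal G_\pm(\sigma)\ge0$ for all $\sigma>0$. There are continuous functions $U_+,U_-,Y$ on $\mathbb R^n$, vanishing at $0$, with $Y(x)\to\infty$ as $|x|\to\infty$. Off the origin, $Y$ is positive and locally Lipschitz, $U_\pm$ are locally semiconcave, and

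$$|\nabla U_\pm|^2=4x^\top\mathcal G_\pm(Y)x\ \text{ a.e.},\qquad U_+-U_-=2r\delta(Y).\tag{14}$$

The conclusion persists when $\Psi_i(\sigma)$ is replaced by $\Psi_i(\min\{\sigma,\bar\sigma\})$, provided the two hypotheses hold on $(0,\bar\sigma]$.

*Proof:* See Appendix D. ∎

*Proof of Theorem 1(c):* Necessity is part (a). For global sufficiency, define $V_1,V_2$ from (14) through (2). If $r=1$, then $U_-=0$, and one takes $V_1=-V_2=U_+/4$. In all cases $V_1-V_2=\delta(Y)$, so one may define

$$V=V_1-\phi_1(Y)=V_2-\phi_2(Y).$$

Apply Proposition 2 on $\mathbb R^n\setminus\{0\}$ with $f=0$, $G=I$ and $\ell_i=q+s\Psi_i(Y)$. Along a play, subtracting the two identities (9) gives $\delta'(Y)(\dot Y+s)=0$. Hence

$$\dot Y=-s(x),\qquad\dot V=-L.\tag{15}$$

If $Y$ did not tend to zero, the play would stay in a compact subset of $\mathbb R^n\setminus\{0\}$. It would then last forever with $\dot Y\le-1/C$, which is impossible. So $Y\to0$ and $x\to0$.

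By (14), $|u^*|^2+|v^*|^2\le CN(Y)^2s(x)$. By (15), the time integral of this bound is $C\int_0^{Y(x(0))}N^2<\infty$. The play is therefore admissible, and (15) gives $\sigma=Y(x(0))$ and $J_r=V(x(0))$.

Along any trajectory with bounded controls, continuity of $Y$ and $\Psi_i$ gives

$$J_i^h-J_i^0=\int_0^h\big(\dot V_i+\ell_i+|u|^2-|v|^2\big)dt+o(h).$$

The inequalities of Definition 2 now follow from (9).

For local sufficiency, $\delta'$ is a nonzero combination of powers. So there is an interval $(0,\bar\sigma]$ on which it has no zero and $(\mathrm C_\sigma)$ holds. Apply the construction to the truncated terms of Proposition 4. The set $\Omega=\{Y<\bar\sigma\}$ is open and forward invariant, and the truncation is inactive on it. ∎

## V. Illustrative Examples

The first two examples use the data of [1, Section V]. All CPT parameters except $\epsilon_2$ are rational, so $\chi_2^\pm=1/\sqrt{2\pi}$. The simulations in [1] indicate a threshold in $\epsilon_2$ in each case. For the equilibria of Definition 1, Theorem 1(b) gives exact thresholds.

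### A. Scenario 1

Here $r^2=10/9$, $Q_r=I$ and $\Sigma_q=0.9I$. A subgame-perfect equilibrium exists if and only if

$$\epsilon_2\le1+\frac{\sqrt{2\pi}\,(1+r)}{0.9}\approx6.72 .$$

### B. Scenario 2

Here $r^2=0.9$ and, in the original coordinates, $Q_r=0.2I$ and $\Sigma_q=1.03I$. A subgame-perfect equilibrium exists if and only if

$$\epsilon_2\ge1+\frac{0.2\sqrt{2\pi}\,(1+r)}{1.03}\approx1.95 .$$

This global capture by the weaker pursuer needs $\beta_2=1$ exactly. If $\beta_2<1$, then $\mathcal Q_2(\sigma)>0$ for large $\sigma$, and $(\mathrm C_\sigma)$ fails for every $\epsilon_2$.

### C. Finite-Time Capture

Let $Q_r=\lambda I$, $\Sigma_q=I$ and $D=rI$ with $r\ne1$. Let both players satisfy Assumption 1 with the same $k$ and $\beta$. Then $\mathcal G_\pm=a_\pm I$, where $a_\pm(\sigma)=c\lambda+(r\pm1)^2k\beta\sigma^{\beta-1}$. System (14) has a radial solution, for which

$$|x|^2=\int_0^{Y(x)}\big(\sqrt{a_+}+\sqrt{a_-}\big)d\sigma,\qquad \dot x=-\tfrac12\big(\sqrt{a_+(Y)}+\sqrt{a_-(Y)}\big)x .$$

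For $r>1$ it is global. For $r<1$ it is defined where $Y^{1-\beta}<(1-r)k\beta/((1+r)\lambda)$. With $\beta=0.88$, the distance vanishes like $(T-t)^{47/6}$.

## VI. Conclusion

For proportional control capabilities, capture in subgame-perfect CPT-Nash equilibrium has been characterized for all CPT parameters. The same criterion governs time-consistent play when the marginal risk terms never coincide. Under Assumption 1, time-consistent capture takes finite time. For nonproportional capabilities in Scenarios 1 and 2, the criterion has been proved necessary only. Sufficiency there, the case of indefinite $S_1-S_2$, and uniqueness of equilibria are not settled here.

## Appendix A. Proof of Proposition 1

*Step 1: two quadratic forms.* Define

$$F_1=|u|^2+|v|^2-2u^\top D^{-1}v,\qquad F_2=2u^\top Dv-|u|^2-|v|^2 .$$

With $A_j=\frac12(r_j+1)(u_j-v_j)^2$ and $E_j=\frac12(r_j-1)(u_j+v_j)^2$,

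$$F_1=\sum_j\frac{A_j+E_j}{r_j},\qquad F_2=\sum_j(E_j-A_j).$$

Let $m=\sum_j(A_j+|E_j|)$. In Scenario 1, $|F_2|\le m\le rF_1$. In Scenario 2, $r|F_1|\le m=-F_2$. In Scenario 3, $F_1=m=-F_2$. Hence $(F_1,F_2)\in\mathcal C$.

The sum and difference of $(r_j+1)(u_j-v_j)$ and $(r_j-1)(u_j+v_j)$ are $2(r_ju_j-v_j)$ and $2(u_j-r_jv_j)$. Therefore

$$|Du-v|^2+|D^{-1}u-v|^2\le Cm\le C(|F_1|+|F_2|).\tag{16}$$

*Step 2: almost every state.* Fix a state at which the controllers are continuous and the payoff functions are differentiable. Put

$$H_i(u,v)=\ell_i+|u|^2-|v|^2+\nabla_xV_i\cdot(Du-v).$$

Since $D$ is invertible, either player can impose any constant velocity for a time $h$ and then return to a play. Letting $h\to0$ in the equilibrium inequalities gives $H_1(u,v^*)\ge0$ and $H_2(u^*,v)\le0$ for all $u,v$. Following a play from the start gives $H_i(u^*,v^*)=0$, because the tail of a play is a play.

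The first-order conditions are $\nabla_xV_1=-2D^{-1}u^*$ and $\nabla_xV_2=-2v^*$. Substituting them into $H_i=0$ gives $\ell_i=F_i(u^*,v^*)$. Step 1 now proves (5).

*Step 3: along a time-consistent play.* A play may lie in the null set omitted in Step 2, so a separate argument is needed. Let $t_0$ be a Lebesgue point of its controls $(u,v)$. For $\vartheta>0$, the pursuer can follow the path $t\mapsto x(t_0+\vartheta t)$ by using $u+(\vartheta-1)D^{-1}\dot x$. Then $(J_1^h-J_1^0)/h$ converges to

$$(1-\vartheta)(\ell_1+|u|^2-|v|^2)+|u+(\vartheta-1)D^{-1}\dot x|^2-|u|^2,$$

evaluated at $t_0$. This limit is nonnegative and vanishes at $\vartheta=1$. Its derivative there is therefore zero, which reads $\ell_1=F_1(u,v)$.

The evader can follow the same path by using $v-(\vartheta-1)\dot x$. The same argument gives $\ell_2=F_2(u,v)$. The speed bound follows from (16). ∎

## Appendix B. Proof of Proposition 2

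Step 4 adapts the convergence argument of Bressan, Cellina and Colombo [13]. The selection in Step 3 parallels the minimal selection for generalized characteristics [17].

*Step 1: the splitting.* Let $K(z)$ be the set of limits of $(\nabla V_1,\nabla V_2)(z_k)$ as $z_k\to z$ through differentiability points at which (8) holds. It is nonempty and compact, and $K$ is locally bounded with closed graph. For $(p_1,p_2)\in K(z)$, the vectors $(r\pm1)(rp_1\mp p_2)$ belong to $D^+U_\pm(z)$ and satisfy (8). Put

$$H_i(u,v)=\ell_i+|u|^2-|v|^2+p_i\cdot\big(f+G(ru-v)\big).$$

At $\bar u=-\frac r2G^\top p_1$ and $\bar v=-\frac12G^\top p_2$, direct expansion gives

$$rH_1\mp H_2=r\ell_1\mp\ell_2+f\cdot(rp_1\mp p_2)-\tfrac{r\pm1}4\big|G^\top(rp_1\mp p_2)\big|^2 .$$

Both right-hand sides vanish, by (8) and the extra hypothesis for $r=1$. So $H_i(\bar u,\bar v)=0$, and completing squares gives

$$H_1(u,\bar v)=|u-\bar u|^2,\qquad H_2(\bar u,v)=-|v-\bar v|^2.\tag{17}$$

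*Step 2: the chain rule.* Let $U$ be locally semiconcave and $z(\cdot)$ absolutely continuous. At almost every $t$, both $z$ and $U\circ z$ are differentiable. Applying (7) with time increments of both signs gives $\dot U=p\cdot\dot z$ for *every* $p\in D^+U(z(t))$. Applying this to $U_\pm$, and using the smoothness of $V_1+V_2$ if $r=1$,

$$\dot V_i=p_i\cdot\dot z\quad\text{for every }(p_1,p_2)\in K(z(t)),\text{ at a.e. }t.\tag{18}$$

By (17) and (18), property (ii) holds for any selection from $K$.

*Step 3: the selection.* The function $P=r^2V_1-V_2=\frac12(U_++U_-)$ is locally semiconcave. Let

$$K_P(z)=\{r^2p_1-p_2:(p_1,p_2)\in K(z)\}\subset D^+P(z).$$

The velocity associated with $\pi\in K_P(z)$ is $b(z,\pi)=f-\frac12GG^\top\pi$. Choose $(p_1,p_2)\in K(z)$ so that $\pi^*(z)=r^2p_1-p_2$ maximizes

$$\Xi(z,\pi)=\pi\cdot f-\tfrac14|G^\top\pi|^2$$

over $K_P(z)$. The measurable maximum theorem [16, Theorem 18.19] provides a Borel choice. Where $V_1$ and $V_2$ are differentiable, $K$ is a singleton, so the choice is continuous there. Thus $u^*,v^*$ are controllers.

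Suppose that a curve satisfies $\dot z=b(z,\pi(t))$ for some $\pi(t)\in K_P(z(t))$, at almost every $t$. By (18), $(\pi^*-\pi)\cdot\dot z=0$ almost everywhere. Hence

$$0\le\Xi(z,\pi^*)-\Xi(z,\pi)=(\pi^*-\pi)\cdot\dot z-\tfrac14|G^\top(\pi^*-\pi)|^2=-\tfrac14|G^\top(\pi^*-\pi)|^2 .$$

So the curve solves the closed-loop equation $\dot z=b(z,\pi^*(z))$. It remains to construct such a curve.

*Step 4: existence.* Fix an initial point. On a short interval $[0,\tau]$, form Euler polygons with mesh tending to zero. Let $z_k(t)$ be the most recent node of the $k$th polygon. Its velocity is $b(z_k,\pi_k)$, where $\pi_k=\pi^*(z_k)$. For small $\tau$, all polygons stay in a ball on which (7) holds for $P$.

Along a subsequence, $z_k\to z$ uniformly and $\pi_k\rightharpoonup\bar\pi$ in $L^2$. Then $\dot z=b(z,\bar\pi)$. By Mazur's lemma, together with the convexity and closed graph of $D^+P$, one has $\bar\pi(t)\in D^+P(z(t))$ almost everywhere. Summing (7) over the nodes and passing to the limit gives

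$$P(z(\tau))-P(z(0))\le\int_0^\tau\bar\pi\cdot f\,dt-\tfrac12\limsup_k\int_0^\tau|G(z_k)^\top\pi_k|^2dt .$$

By Step 2, the left side equals $\int_0^\tau\big(\bar\pi\cdot f-\frac12|G^\top\bar\pi|^2\big)dt$. Hence

$$\limsup_k\|G(z_k)^\top\pi_k\|_{L^2}\le\|G(z)^\top\bar\pi\|_{L^2}.$$

So $G(z_k)^\top\pi_k$ converges strongly, and almost everywhere along a further subsequence. At such a time, any cluster point $\pi$ of $\pi_k(t)$ lies in $K_P(z(t))$ and satisfies $G^\top\pi=G^\top\bar\pi(t)$. Step 3 shows that $z$ is a closed-loop solution.

Closed-loop solutions thus start from every point and extend to maximal ones. A solution on a finite interval that stays in a compact set has bounded velocity. It therefore has an endpoint, from which it can be continued. This proves (i). ∎

## Appendix C. Proof of Proposition 3

The signs $\pm$ are omitted.

*Step 1: bounds.* Monotonicity of $\Theta$ and the test curve $xe^{-t}$ give (11). Scaling curves shows that $W(tx,y)\le W(x,y)$ for $0\le t\le1$, which gives the inequality in (12). Since $\Theta'$ is bounded on $[y_0,\infty)$, $W$ is Lipschitz in $y\ge y_0$, uniformly in $x$. The bound on $\nabla_xW$ therefore follows from the equation in (12), proved in Step 3.

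*Step 2: semiconcavity.* If $\Theta\equiv0$, then $W=x^\top M_0^{1/2}x$, which is smooth and satisfies (12). Otherwise $\Theta\to\infty$. Fix $(\bar x,\bar y)$ with $\bar x\ne0$ and $\bar y\ge0$.

For nearby $(x,y)$, curves within $1$ of the infimum in (10) are bounded in $H^1$. Since $|x|^2\le2\|\zeta\|_{L^2}\|\dot\zeta\|_{L^2}$, they also satisfy $\int s(\zeta)\ge1/C$. Write each such curve as $xe^{-t}+\zeta_0$, and collect all the $\zeta_0$ that arise from a small ball around $(\bar x,\bar y)$.

If the ball is small enough, $y+\int s(xe^{-t}+\zeta_0)$ stays in a compact subset of $(0,\infty)$ for all these $\zeta_0$ and all $(x,y)$ in the ball. There, $W$ is an infimum of functions with uniformly bounded $C^2$ norms, so it is semiconcave. Let $\mathcal O$ be the union of such balls, chosen to serve both signs.

*Step 3: the equation.* Dynamic programming gives

$$W(x,y)=\inf_\zeta\Big\{\int_0^h\big(|\dot\zeta|^2+\zeta^\top M_0\zeta\big)dt+W\Big(\zeta(h),\,y+\int_0^hs(\zeta)\,dt\Big)\Big\}.$$

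At a differentiability point, constant velocities give

$$\min_\xi\big\{|\xi|^2+\nabla_xW\cdot\xi\big\}+x^\top M_0x+s\,\partial_yW\ge0 .$$

Curves within $h^2$ of the infimum have $\dot\zeta$ bounded in $L^2$, so they stay near $x$. For $d=|\zeta(h)-x|$, the Lipschitz property of $W$ gives $d^2/h\le\int_0^h|\dot\zeta|^2\le C(d+h)$. Hence $d\le Ch$. Expanding $W$ to first order now gives the reverse inequality, and (12) follows.

*Step 4: formula (3).* Let $\mathcal E(\sigma)$ be the infimum of the first integral in (10) subject to $\int s(\zeta)\le\sigma$. Since $\Theta$ is nondecreasing, $W=\inf_{\sigma>0}\{\mathcal E(\sigma)+\Theta(y+\sigma)\}$. The problem defining $\mathcal E(\sigma)$ is convex and strictly feasible. Lagrange duality gives

$$\mathcal E(\sigma)=\sup_{\psi\ge0}\big\{x^\top(M_0+\psi\Sigma_q)^{1/2}x-\psi\sigma\big\}.$$

Shifting $\psi$ by $\psi_0$ yields (3). ∎

## Appendix D. Proof of Proposition 4

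Assume $\delta'>0$; otherwise exchange the signs $+$ and $-$ throughout. Only three properties are used, and all survive the truncation:

- $\Gamma=\Phi_+-\Phi_-$ is a bijection of $[0,\infty)$ with $\Gamma'>0$.
- $\mathcal G_\pm$ are locally Lipschitz on $(0,\infty)$.
- $0\le\mathcal G_\pm\le CN^2I$.

*Step 1: a barrier.* For $0<\varepsilon\le1$, put $m_\pm(x,\sigma)=\big(x^\top\mathcal G_\pm(\sigma)x+\varepsilon s(x)\big)^{1/2}$. Then $m_-\le m_+\le CN(\sigma)|x|$ and $m_+^2-m_-^2=\Gamma'(\sigma)s(x)$. So there is $\kappa>0$, independent of $\varepsilon$, with

$$m_+-m_-\ge\kappa\,\Gamma'(\sigma)|x|/N(\sigma).$$

Define $\underline Y$ by $\Lambda(\underline Y(x))=\kappa|x|^2$. It is positive off the origin and tends to infinity with $|x|$. Since $|\nabla\underline Y|=2\kappa|x|/N(\underline Y)$, for $x\ne0$ one has

$$2(m_+-m_-)(x,\underline Y)\ge|\nabla\Gamma(\underline Y)|.\tag{19}$$

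Moreover $N(\underline Y)|x|\le C(|x|+|x|^\nu)$.

*Step 2: a fixed point.* Let $B=\{|x|\le1/\varepsilon\}$ and $\mathcal K=\{Y\in C(B):Y\ge\underline Y\}$. For $Y\in\mathcal K$, define the weighted distances

$$U_\pm[Y](x)=\inf_\zeta\int2m_\pm\big(\zeta,Y(\zeta)\big)|\dot\zeta|\,dt .$$

The infimum is over Lipschitz curves in $B$ from $0$ to $x$ that do not return to $0$. Since $N$ is nonincreasing,

$$0\le U_-\le U_+\le C\big(|x|^2+|x|^{1+\nu}\big),\qquad|\nabla U_\pm|\le C\big(|x|+|x|^\nu\big),\tag{20}$$

uniformly in $Y$ and $\varepsilon$. Define

$$\mathcal T(Y)=\max\big\{\underline Y,\ \Gamma^{-1}(U_+[Y]-U_-[Y])\big\}.$$

By (20), $\mathcal T$ maps the closed convex set $\mathcal K$ into a relatively compact subset of itself.

To check continuity, let $Y_k\to Y$ uniformly. On $\{|x|\ge\varrho\}$ the ratios of the corresponding integrands tend uniformly to one, because $m_\pm\ge\sqrt{\varepsilon s}$. Replacing the part of a curve before its last visit to $\{|x|=\varrho\}$ by a radial segment adds at most $C(\varrho^2+\varrho^{1+\nu})$ to its cost. Letting $k\to\infty$ and then $\varrho\to0$ shows that $U_\pm[Y_k]\to U_\pm[Y]$ uniformly. Schauder's theorem now gives a fixed point $Y_\varepsilon$.

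*Step 3: the barrier is not needed at the fixed point.* Let $U_\pm=U_\pm[Y_\varepsilon]$ and $Z=U_+-U_--\Gamma(\underline Y)$. Suppose that $Z(x)<0$. Take a curve from $0$ to $x$ whose $m_+$-cost is within $\varepsilon'<|Z(x)|$ of $U_+(x)$. Let $x'$ be its last point with $Z\ge0$, which exists because $Z(0)=0$.

On the arc from $x'$ to $x$, the fixed-point equation gives $Y_\varepsilon=\underline Y$. Integrating over this arc,

$$U_+(x)-U_+(x')\ge\int2m_+|\dot\zeta|\,dt-\varepsilon',\qquad U_-(x)-U_-(x')\le\int2m_-|\dot\zeta|\,dt .$$

By (19), $Z(x)\ge Z(x')-\varepsilon'\ge-\varepsilon'$, a contradiction. Hence $U_+-U_-=\Gamma(Y_\varepsilon)$ on $B$.

*Step 4: the limit.* The weighted distances are viscosity solutions of $|\nabla U_\pm|^2=4m_\pm(x,Y_\varepsilon)^2$ in the interior of $B\setminus\{0\}$, and viscosity solutions are stable under locally uniform limits [15]. By (20), along a sequence $\varepsilon\to0$ the functions $U_\pm$ converge locally uniformly on $\mathbb R^n$. By Step 3, so does $Y_\varepsilon$.

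The limits solve (14) in the viscosity sense off the origin, hence almost everywhere, and $Y\ge\underline Y$. Since $\Gamma'>0$, the function $Y=\Gamma^{-1}(U_+-U_-)$ is locally Lipschitz off the origin.

Finally, a locally Lipschitz viscosity solution of $H(x,\nabla U)=0$ is locally semiconcave whenever $H$ is locally Lipschitz and strictly convex in the gradient [14, Section 5.3]. This applies to $H=|p|^2-4x^\top\mathcal G_\pm(Y(x))x$ on $\mathbb R^n\setminus\{0\}$. ∎

## Appendix E. Proof of Theorem 3

Put $\ell_\pm=(r\pm1)(r\ell_1\mp\ell_2)$ and $g_\pm=(r\pm1)(rg_1\mp g_2)$. For $\tau=T-t\in(0,T+1)$, define

$$U_\pm(t,x)=\inf_{\xi\in L^2(0,1)}\Big\{\tau\int_0^1\big(|\xi|^2+\ell_\pm(\zeta)\big)+g_\pm(\zeta(1))\Big\},$$

where $\zeta'=\tau\big(f(\zeta)+G(\zeta)\xi\big)$ and $\zeta(0)=x$. These are the values of two control problems on $[t,T]$, rescaled to $[0,1]$.

Controls within $1$ of the infimum satisfy $\tau\|\xi\|_{L^2}^2\le C$. Gronwall's inequality then gives three facts.

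- For $\tau$ bounded away from zero, the corresponding costs have uniformly bounded $C^2$ norms in $(\tau,x)$. So $U_\pm$ are locally semiconcave.
- Their $x$-derivatives are bounded uniformly in $\tau$. So $\nabla_xU_\pm$ are bounded.
- The curves move at most $C\sqrt\tau$. So $U_\pm(t,\cdot)\to g_\pm$ uniformly as $t\to T$.

The argument of Appendix C, Step 3, in the original time variable and with $d=\int_0^h|\xi|$, gives (8) for the state $(t,x)$ and drift $(1,f)$. Define $V_1,V_2$ through (2) and apply Proposition 2. The resulting controllers are bounded, so every play reaches time $T$. Integrating (9), and using $V_i(t,\cdot)\to g_i$, proves the two optimality statements. ∎
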